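# The Exact Bayes Regret of Linear Contextual Bandits with Batched Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $K$-armed linear contextual bandits whose $T$ rounds are split into $L$ batches, with rewards revealed between batches. The standard logarithmic regret bounds assume that each arm is either clearly best for a sizable share of users or clearly inferior for all of them. We drop this assumption, average over a prior, and determine the optimal regret together with its leading constant. For $d$ covariates with a positive continuous density on a cube, the optimal fully sequential Bayes regret is
$$\Big(\frac{d+4}{4(d+2)}+\frac{d(d+2)}{4(d+3)}+o(1)\Big)\sigma^2\rho\log^2T .$$
Here $\sigma^2$ is the noise variance, and $\rho$ is the prior density of the parameters at which some arm is about to become useful. Setting $d=0$ gives the constant of Lai (1987) for bandits without covariates. For $L\sim\kappa\log T$ we find the exact constants for both predetermined and adaptive grids. Order $\log T$ batches are necessary and sufficient for the sequential rate, and adaptive grids are strictly better than predetermined ones. The same constants hold in sparse models with a common support and up to $\exp(o(\log^2T))$ covariates.

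## 1 Introduction

A hospital that personalizes treatment, or a platform that personalizes recommendations, can usually revise its decision rule only a few times. Fan, Wang, Yang and Ye (2023) asked how many revisions are needed to do about as well as a learner who sees each reward at once. For sparse and low-rank linear rewards they obtained regret $O(\log^2T)$ with $O(\log T)$ batches. Their grid is fixed in advance, and its growth slows over time. They named the rigidity of this grid and the use of forced sampling as limitations.

Their analysis, like those of Goldenshluger and Zeevi (2013) and Bastani and Bayati (2020), rests on an *arm optimality* condition. Each arm must either win by a fixed margin on a fixed share of the population, or lose by that margin everywhere. This excludes a treatment that may be slightly better for a small subgroup. Such instances are rare under a smooth prior. We show that they nevertheless account for the whole leading term of the optimal Bayes regret, and we compute that term.

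A marginal arm raises three difficulties.

(a) The learner must decide whether the arm is best for anyone, and only a vanishing share of users can be tested cheaply.

(b) If the arm is best for a small subgroup, the boundary of that subgroup must be learned from a nearly singular design. It can pay to try the arm on users for whom it is known to be inferior.

(c) The time at which feedback becomes valuable depends on the unknown size of the subgroup.

Our policy handles (a) by a quick search followed by a single check, (b) by a short experiment outside the subgroup, and (c) by saving its batches until the subgroup has been found. Matching lower bounds show that this is optimal to first order.

### 1.1 Main Contributions

- **The exact Bayes regret.** We extend Lai's $\log^2T$ law to continuous covariates, for any number of arms (Theorem 2 and Corollary 1). The constant does not depend on the covariate density.
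- **The exact price of batching.** Theorem 2 gives the constant for every budget $L\sim\kappa\log T$. The best predetermined grid does decelerate, as Fan et al. suggested, and we identify its profile. Adaptive grids beat it by a factor that is unbounded as $\kappa\to0$ (Corollary 2).
- **A bound without arm optimality.** With $O(\log T)$ batches, regret $O(\log T/h_*)$ is attainable on every instance, where $h_*$ measures how close any arm is to being marginal (Theorem 1). The algorithm does not know $h_*$ and never gives a user an arm that it has ruled out for that user.

### 1.2 Related Work

Lai (1987) determined the Bayes regret of bandits without covariates, building on Lai and Robbins (1985). Atsidakou et al. (2023) gave finite-time logarithmic Bayes bounds. Woodroofe (1979) introduced a Bayesian one-armed problem with a covariate, which Goldenshluger and Zeevi (2009) revisited in the minimax setting. Kim, Lai and Xu (2021) survey the asymptotic theory with covariates. For finitely many contexts, Hao, Lattimore and Szepesvári (2020) and Tirinzoni et al. (2020) attain the constant of Graves and Lai (1997) at a fixed instance. Fixed-instance results do not determine the Bayes regret, which is carried by instances that degenerate polynomially in $T$.

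For sparse models, see Bastani and Bayati (2020), Lee, Hwang and Oh (2025), and Liu and Song (2025). Their bounds rely on a well-conditioned design for the optimal arms, which fails for a marginal arm.

Batched bandits were studied by Perchet et al. (2016) and Gao et al. (2019), and with contexts by Han et al. (2020), Ren and Zhou (2020), and Jiang and Ma (2024). These works determine rates rather than constants.

We borrow two ideas. Our lower bound for arms that are never optimal adapts Lai's change of measure. Estimating a gap cheaply and then confirming it with a test of the right length follows Jin et al. (2021).

### 1.3 Notation

We write $\ell=\log T$, $\log_+=\max(\log,0)$ and $z(x)=(1,x)$. The norm $\|\cdot\|_\infty$ of a function is its supremum over the covariate space. Positive constants $c,C$ may change between lines. They may depend on $K,d,p,\sigma,b,\pi$ and on the fixed parameters $\kappa,Q,\gamma$ introduced below, but not on $T$. The constant in Theorem 1 depends only on $K,d,p,\sigma,b,Q$.

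## 2 Preliminaries

### 2.1 Contextual Bandit

Fix $K\ge2$ and $d\ge1$. The covariates $X_t$ are i.i.d. with law $P$ and density $p$ on $\mathcal X=[-1,1]^d$. After seeing $X_t$, the learner pulls an arm $k_t$ and earns
$$Y_t=f_{k_t}(X_t)+\xi_t,\qquad f_k(x)=\alpha_k+\beta_k^\top x,$$
where the $\xi_t$ are independent $N(0,\sigma^2)$ variables. Let $\theta=(\alpha_k,\beta_k)_{k\le K}$, $F=\max_kf_k$ and $\Delta_k=F-f_k$. The regret is
$$R(\theta)=\mathbb E_\theta\sum_{t\le T}\Delta_{k_t}(X_t).$$
The Bayes regret under a prior density $\pi$ is $\int R\,\pi\,d\theta$. The learner knows $T,p,\sigma,\pi$ and a bound $b$ on $|\theta|$.

### 2.2 Heights and Births

Define the advantage, the **height** and the optimal region of arm $k$ by
$$A_k=f_k-F_{-k},\qquad h_k=\max_{\mathcal X}A_k,\qquad U_k=\{A_k\ge0\},$$
where $F_{-k}=\max_{j\ne k}f_j$. Each $A_k$ is concave. Put $h_*=\min_k|h_k|$. Arm optimality amounts to a fixed lower bound on $h_*$.

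A parameter with $h_k=0$ is a **birth** of arm $k$. If $\theta'$ collects all coordinates except $\alpha_k$, then $h_k=\alpha_k-a_k(\theta')$ for a continuous function $a_k$. Set
$$\rho_k=\int\pi\big(a_k(\theta'),\theta'\big)\,d\theta',\qquad\rho=\sum_k\rho_k .$$
Thus $\rho_k$ is the prior density of $h_k$ at zero.

The number $-h_k$ is the value of the linear program
$$\text{minimize } y-f_k(x)\quad\text{subject to } x\in\mathcal X,\ \ y\ge f_j(x)\ \ (j\neq k).\tag{1}$$
A birth of arm $k$ is **regular** if two conditions hold:

- $h_j\ne0$ for every $j\neq k$;
- program (1) has a solution with exactly $d+1$ active constraints, which are linearly independent and have positive multipliers.

Let $\mathcal Z$ be the set of births that are not regular.

### 2.3 Batched Feedback Structure

A grid consists of times $0=t_0<t_1<\dots<t_{L'}=T$ with $L'\le L$. The rewards of rounds $t_{i-1}+1,\dots,t_i$ are revealed at time $t_i$. A **static** grid is fixed in advance. In an **adaptive** grid, $t_{i+1}$ may depend on everything known at time $t_i$. Actions may be randomized and may depend on all covariates seen so far. We write $\mathrm{BR}_{\rm st}(T,L)$ and $\mathrm{BR}_{\rm ad}(T,L)$ for the infimum of the Bayes regret in the two cases.

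For an integer $Q\ge2$, a grid is *$Q$-regular* if $1+1/Q\le t_{i+1}/t_i\le Q$ for $i\ge1$, except that the last batch may be shorter. Put $\tau_i=(\log t_i)/\ell$. The cost of a grid under a weight function $w$ is
$$J(w)=\sum_{i\ge1}w(\tau_i)\Big(\frac{t_{i+1}}{t_i}-1\Big).$$

For bounded nondecreasing $w:[0,1]\to[0,\infty)$, the continuous counterpart of the smallest cost is
$$\Phi(w,\kappa)=\min\Big\{\int_{w>0}w\,\frac{e^{r}-1}{r}\,d\tau\ :\ r(\cdot)>0,\ \int_{w>0}\frac{d\tau}{r}\le\kappa\Big\},\qquad\Phi(w,\infty)=\int_0^1w .$$
Here $r(\tau)$ stands for $\log(t_{i+1}/t_i)$. By Lemma 3, the minimizer solves
$$w(\tau)\big[(r(\tau)-1)e^{r(\tau)}+1\big]=\mu,\tag{2}$$
where $\mu>0$ makes the constraint tight. We call this $r$ the *profile* of $(w,\kappa)$.

The weights that arise in our problem are
$$w_u(\tau)=\frac d2\,\mathbf 1\{\tau\ge(d+2)u\}+\frac{d(d+2)}2\,\mathbf 1\{\tau\ge(d+3)u\},$$
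$$W(\tau)=\int_0^{1/(d+2)}w_u(\tau)\,du=2b_d\tau,\qquad b_d=\frac d{4(d+2)}+\frac{d(d+2)}{4(d+3)}.$$

## 3 Algorithm

In the algorithms and proofs we take $\sigma=1$. This loses nothing, because dividing rewards by $\sigma$ divides the regret by $\sigma$ and multiplies $\rho$ by $\sigma$.

We use one estimator throughout. Suppose that in each of $n$ rounds a reward of arm $k$ is recorded with probability $q(X_t)$. Let $\Sigma_q=\mathbb E[q\,zz^\top]$, and write $\Sigma_U$ when $q=\mathbf 1_U$. Given an affine pilot $f^0$ that is independent of these rounds, set
$$\tilde f(x)=f^0(x)+z(x)^\top\Sigma_q^{-1}\frac1n\sum_{t\ \rm recorded}z(X_t)\big(Y_t-f^0(X_t)\big).\tag{3}$$
The default pilot is $0$. This estimator is unbiased, and
$$\operatorname{Var}\tilde f(x)\le\big(1+\|f_k-f^0\|_\infty^2\big)\,z(x)^\top\Sigma_q^{-1}z(x)/n.\tag{4}$$
The *intercept-only* version replaces $z$ by the constant $1$. It satisfies (4) but may be biased.

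### 3.1 Convex Elimination

Algorithm 1 keeps a convex region $D_{k,i}$ on which arm $k$ is a *candidate* in batch $i$. It also keeps a convex lower bound $B_i$ on $F$. Let $n_i=t_i-t_{i-1}$.

**Algorithm 1.** Start with $D_{k,1}=\mathcal X$ and $B_0=-\infty$. Pull arms uniformly in batch 1.

1. In batch $i\ge2$, the *leader* at $x$ is the candidate with the largest $\tilde f_{k,i-1}(x)$. Arm $k$ is *starved* if it leads on a set of probability less than $P(D_{k,i})/2$. Choose uniformly among the leader and the starved candidates. If there is no candidate, act arbitrarily and record nothing.
2. After batch $i$, compute $\tilde f_{k,i}$ by (3) from that batch. With a large constant $C_1$, put
$$m_{k,i}=n_iP(D_{k,i}),\quad N_{k,i}=\sum_{i'\le i}m_{k,i'},\quad\hat f_{k,i}=\sum_{i'\le i}\frac{m_{k,i'}}{N_{k,i}}\tilde f_{k,i'},\quad e_{k,i}=C_1\sqrt{\frac{\ell}{N_{k,i}}}.$$
3. Let $B_i$ be the supremum of the affine functions that lie below
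$$\max\Big\{B_{i-1}(x),\ \max_{k:\,x\in D_{k,i}}\big(\hat f_{k,i}(x)-e_{k,i}\big)\Big\}\quad\text{on }\mathcal X.\tag{5}$$
4. Put $D_{k,i+1}=\{x\in D_{k,i}:\hat f_{k,i}(x)+e_{k,i}\ge B_i(x)\}$. If this set has probability less than $T^{-d-1}$, drop arm $k$ for good.

### 3.2 Search, Check and Exploit

Algorithm 2 takes a budget $\kappa<\infty$, a large integer $Q$ and a small $\gamma>0$. Put
$$\eta=\ell^{-1/4},\qquad\lambda=\ell^{4/5},\qquad\varepsilon=1/\log\ell,\qquad\kappa'=\kappa-3/\log Q>0.$$
Let $\mathcal K_\gamma$ be the compact set of births that have norm at most $b+1$ and distance at least $\gamma$ from $\mathcal Z$.

**Algorithm 2.**

**Localization.** Pull arms uniformly for $t_1=\lceil\ell^{3/2}\rceil$ rounds. Form estimates $\check f_k$ by (3), with coefficient vector $\check\theta$. By Bernstein's inequality, there is a constant $C_0$ such that $|\check\theta-\theta|\le C_0\eta$ with probability at least $1-T^{-2}$.

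If no point of $\mathcal K_\gamma$ is within $(C_0+1)\eta$ of $\check\theta$, continue with Algorithm 1. Otherwise *switch*: choose such a point $\theta^0$, which is a regular birth of some arm $k$, and proceed as follows.

**Default actions.** The *rivals* are the arms $j\neq k$ with $h_j(\theta^0)>0$. Fix disjoint balls $O_j\subset\mathcal X$, one for each rival and one for $k$. They avoid the maximizer of $A_k$, and each rival $j$ is optimal on $O_j$, for all parameters near $\theta^0$. By compactness, finitely many such systems of balls serve all of $\mathcal K_\gamma$.

Always pull rival $j$ on $O_j$. Estimate $f_j$ from the rounds of the preceding batch that fell in $O_j$, starting with $\check f_j$. Let $\hat F$ be the maximum of these estimates. Unless instructed otherwise, pull a rival that attains $\hat F$.

**Quick search.** In a batch starting at time $t$, put
$$\delta=(\lambda/t)^{1/(d+2)},\qquad\hat g=\hat F-\check f_k-\min_{\mathcal X}(\hat F-\check f_k),\qquad\Pi=\{\hat g\le\delta\}.$$
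Pull $k$ on $\Pi$. Let $H$ be the mean of the resulting *residuals* $Y_t-\hat F(X_t)$, or $0$ if there are none. Stop searching when $|H|\ge\delta/\varepsilon^3$, and freeze $H,\delta,\hat g,\Pi$. If also $|H|>\delta/\varepsilon^4$, go to the safe search. Otherwise run the check.

**Check.** Collect $n$ new residuals on $\Pi$, where
$$n=\Big\lceil\frac{2(1+5\varepsilon)\log_+(T|H|^{d+2})+\lambda}{H^2}\Big\rceil\ \text{ if }H<0,\qquad n=\Big\lceil\frac{\ell^2}{H^2}\Big\rceil\ \text{ if }H>0.$$
If $H<0$, make no other pulls of $k$. If $H>0$, start exploitation at once. The check passes if the mean of the $n$ residuals is within $\varepsilon|H|$ of $H$. If it passes, carry on until time $T$. If it fails, go to the safe search.

**Safe search.** Search as above, with $\ell^{6/5}$ in place of $\lambda$, until $|H|\ge\delta/\varepsilon^3$. Then abandon $k$ if $H<0$ and exploit if $H>0$. There is no further check.

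**Exploitation**, started at time $t_s$. Always pull $k$ on the *core* $\mathcal C=\{\hat g\le(1-4\varepsilon)H\}$. During the first $\lceil\lambda/H\rceil$ rounds also pull $k$ on $O_k$, and use the rounds in $O_k$ to form a pilot $\bar f$.

In a batch starting at $t\ge t_s/\varepsilon$, compute $\tilde f$ from all core rounds that came after this initial window:

- if $t<H^{-(d+3)}$, use the intercept-only estimator with pilot $\bar f$;
- otherwise, use (3) with pilot $\check f_k$.

In these batches, also pull $k$ on the *band* $\{(1-4\varepsilon)H<\hat g\le(1+4\varepsilon)H\}$ whenever $\tilde f>\hat F$.

**Batch Allocation Policy.** To *follow* a profile $r$, clip it to $[\log(1+1/Q),\log Q]$ and set $t_{i+1}=\min\{T,\lceil e^{r(\tau_i)}t_i\rceil\}$.

- The static version follows the profile of $(W,\kappa')$ throughout.
- The adaptive version uses the ratio $t_{i+1}/t_i=Q$, with one exception. Once a check starts with $H=T^{-u}>0$, it follows the profile of $(w_u,\kappa')$ unless and until that check fails.

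In the second case the profile is defined at all relevant times, because $t_s\ge H^{-(d+2)}$.

## 4 Theoretical Results

**Assumption 1 (Covariates).** The density $p$ is continuous and positive on $\mathcal X$.

**Assumption 2 (Prior).** The density $\pi$ is bounded and supported in $\{|\theta|\le b\}$. For every $k$, it is continuous at $(a_k(\theta'),\theta')$ for almost every $\theta'$.

Assumption 2 holds for every continuous compactly supported density, and for the uniform density on a box. We impose no margin, arm optimality or compatibility condition.

### 4.1 A Height-Dependent Bound

**Theorem 1.** *Under Assumption 1, run Algorithm 1 on a $Q$-regular grid with $t_1\ge\log T$. For every $|\theta|\le b$,*
$$R(\theta)\le C\Big(t_1+\frac{\log T}{h_*(\theta)}\Big).$$

The height therefore plays the role that the gap plays in ordinary bandits. The bound does not involve the probability of the smallest optimal region, which can be of order $h_*^d$.

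### 4.2 The Exact Bayes Regret

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $L/\log T\to\kappa\in(0,\infty]$. Then*
$$\frac{\mathrm{BR}_{\rm st}(T,L)}{\log^2T}\to\sigma^2\rho\,\Gamma_{\rm st}(\kappa),\qquad\frac{\mathrm{BR}_{\rm ad}(T,L)}{\log^2T}\to\sigma^2\rho\,\Gamma_{\rm ad}(\kappa),$$
*where*
$$\Gamma_{\rm st}(\kappa)=\frac1{d+2}+\Phi(W,\kappa),\qquad\Gamma_{\rm ad}(\kappa)=\frac1{d+2}+\int_0^{1/(d+2)}\Phi(w_u,\kappa)\,du .$$

Taking $L=T$ gives the constant $1/(d+2)+b_d$.

**Corollary 1.** *With fully sequential feedback, the optimal Bayes regret is*
$$\Big(\frac{d+4}{4(d+2)}+\frac{d(d+2)}{4(d+3)}\Big)\sigma^2\rho\log^2T+o(\log^2T).$$

The factor in parentheses is $29/48$ for $d=1$ and $31/40$ for $d=2$. At $d=0$ it equals Lai's value $1/2$.

**Corollary 2.** *Suppose that $\rho>0$.*

*(i) For either kind of grid, the optimal Bayes regret is $O(\log^2T)$ if and only if $L=\Omega(\log T)$. It is asymptotic to the sequential optimum if and only if $L/\log T\to\infty$.*

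*(ii) $\Gamma_{\rm ad}(\kappa)<\Gamma_{\rm st}(\kappa)$ for every finite $\kappa$, and $\Gamma_{\rm ad}(\kappa)/\Gamma_{\rm st}(\kappa)=O(\kappa)$ as $\kappa\to0$.*

By (2), the optimal static profile keeps $\tau[(r-1)e^r+1]$ constant, so the ratios $t_{i+1}/t_i$ decrease. Where $r$ is small, the batch starting at time $t$ has length roughly proportional to $t/\sqrt{\log t}$.

### 4.3 High-Dimensional Sparse Bandit

**Corollary 3.** *Let the covariate vector have $\bar d$ i.i.d. coordinates with a fixed positive continuous density on $[-1,1]$, where $\log\bar d=o(\log^2T)$. Let the rewards depend on an unknown set $S$ of $s$ coordinates, with $s$ fixed and any prior on $S$. Independently of $S$, let the intercepts and the coefficients on $S$ have a fixed prior that satisfies Assumption 2. Assume that under this prior $\max_k|\beta_{k,i}|\ge\beta_{\min}>0$ for all $i\in S$. Then Theorem 2 holds with $d=s$.*

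## 5 Proof Sketch

This section states the intermediate results. Their proofs are in the appendices.

### 5.1 Geometry and Grids

**Lemma 1.** *Let $D\subset\mathcal X$ be compact and convex with $P(D)>0$.*

*(a) If $A$ is continuous and concave on $D$ with maximum $h>0$, then for $0<e\le h/2$,*
$$P(D\cap\{|A|\le e\})\le C\,\frac eh\,P(D\cap\{A\ge0\}).$$

*(b) Let $q:\mathcal X\to[0,1]$ vanish outside $D$, with $\mathbb Eq\ge P(D)/(2K)$. Then $P(D)\sup_D\varphi^2\le C\,\mathbb E[q\varphi^2]$ for every affine $\varphi$. Hence $|z(x)^\top\Sigma_q^{-1}z(x')|\le C/P(D)$ for all $x,x'\in D$.*

**Lemma 2.** *(a) For almost every $\theta'$, the birth $(a_k(\theta'),\theta')$ is regular. The set $\mathcal Z$ is closed, and its projection along each $\alpha_k$-axis has measure zero.*

*(b) The following holds uniformly for $\theta$ near a regular birth of arm $k$. The maximizer $x_\theta$ of $A_k$ is unique and does not depend on $(\alpha_k,\beta_k)$. The function $g=h_k-A_k$ satisfies*
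$$c|x-x_\theta|\le g(x)\le C|x-x_\theta|.$$
*For small $a$ we have $\{g\le a\}=x_\theta+aS_\theta$, where the polytope $S_\theta$ has nonempty interior and varies continuously with $\theta$. In particular, $P(g\le a)\asymp a^d$.*

*(c) In the same setting let $h=h_k\downarrow0$ and $U=U_k$. Write $x=x_\theta+a\omega$ with $a=g(x)$. There is a probability measure $\varpi$ such that, for $a=(1+o(1))h$,*
$$P(dx)=(1+o(1))\frac{d\cdot P(U)}h\,da\,\varpi(d\omega).$$
*Moreover,*
$$\int z(x_\theta+h\omega)^\top\Sigma_U^{-1}z(x_\theta+h\omega)\,\varpi(d\omega)=\frac{d+3+o(1)}{P(U)}.$$
*Every set between $\{g\le(1-o(1))h\}$ and $\{g\le(1+o(1))h\}$ has Gram matrix $(1+o(1))\Sigma_U$ in the semidefinite order.*

**Lemma 3.** *Let $r$ and $\mu$ be given by (2), and put $\psi(v)=\inf_{y>0}[v(e^y-1)+\mu]/y$. For $\kappa=\infty$, take $\mu=0$ and read $\mu\kappa$ as $0$. Let $v$ be any nonnegative nondecreasing function bounded by a fixed constant.*

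*(a) $\Phi(w,\kappa)=\int_0^1\psi(w)-\mu\kappa$. It is continuous in $\kappa\in(0,\infty]$, and for finite $\kappa$ it is attained by $r$.*

*(b) If a grid has $t_1=1$, at most $(\kappa+o(1))\ell$ points, and $\max_i(\tau_{i+1}-\tau_i)\to0$, then*
$$J(v)\ge\ell\Big(\int_0^1\psi(v)-\mu\kappa-o(1)\Big).$$

*(c) A stretch of grid that follows $r$, starting no earlier than $\ell^{3/2}$, has at most $(\kappa+1/\log Q+o(1))\ell$ points. It contributes at most $(1+1/Q)\,\ell\int_{w>0}v\,(e^r-1)/r+o(\ell)$ to $J(v)$. Both bounds are uniform in $w$ and $v$.*

### 5.2 Regret Near a Birth

The following informal calculation explains the constant. Let the marginal arm have height $h$.

Suppose first that $h<0$. Wrongly discarding an arm of height about $|h|$ would cost about $T|h|^{d+1}$, while testing it costs about $1/|h|$. The test should therefore err with probability about $(T|h|^{d+2})^{-1}$. Such a test costs $2\log(T|h|^{d+2})/|h|$.

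Now suppose that $h=T^{-u}>0$. The subgroup becomes detectable at time $h^{-(d+2)}$. About $1/h$ pulls outside the subgroup are affordable, and they make the slopes effectively known until time $h^{-(d+3)}$. Between these two times only the intercept matters, and a round costs $d/(2ht)$, where $t$ is the last feedback time. After that all coefficients matter, and a round costs $d(d+3)/(2ht)$. This gives the weight $w_u$.

**Proposition 1.** *Condition on a first batch for which $|\check\theta-\theta|\le C_0\eta$ and Algorithm 2 switches at a birth of arm $k$. Let $h=h_k(\theta)\neq0$. Uniformly, the expected remaining regret is at most $(V+o(\ell))/|h|$, where*

- *$V=2\log_+(T|h|^{d+2})$ if $h<0$;*
- *$V=(1+1/Q)\,\ell\,\Phi(w_u,\kappa')$ if $2h=T^{-u}$, for the adaptive version;*
- *$V=(1+1/Q)\,\ell\int_0^1w_u(e^r-1)/r$ if $2h=T^{-u}$, for the static version with profile $r$.*

**Proposition 2.** *Fix the parameters of all arms except $k$. Let $(h_k,\beta_k)$ range over $[-a_0,a_0]\times\mathcal B$, where $\mathcal B$ is a cube and all these parameters lie in a neighborhood as in Lemma 2(b). For any policies with $L/\ell\to\kappa$,*
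$$\liminf_{T\to\infty}\ \ell^{-2}\int_{\mathcal B}\int_{-a_0}^{a_0}R\,dh_k\,d\beta_k\ \ge\ |\mathcal B|\,\Gamma(\kappa).$$
*Here $\Gamma=\Gamma_{\rm ad}$ for adaptive grids and $\Gamma=\Gamma_{\rm st}$ for static grids.*

Theorem 2 follows by integrating these bounds over the regular births. Theorem 1 shows that all other parameters contribute a negligible amount.

## 6 Conclusions

Without arm optimality, the optimal average regret of a linear contextual bandit is of order $\log^2T$, and its leading term comes entirely from marginal arms. We have computed this term for sequential feedback, for static grids and for adaptive grids.

The results have several limitations. They are asymptotic, with a fixed number of arms and of relevant covariates, and the error terms decay slowly. The policies use the covariate density. Corollary 3 requires a common support. Finally, the exponents $d+2$ and $d+3$ come from the polyhedral shape of $\mathcal X$. We have not determined the constant for curved covariate sets, which include the Frobenius balls of the low-rank model.

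## Appendix A. Proof of Theorem 1

Since $R\le CT$, we may assume that $T$ is large and $h_*\ge1/T$. Each $A_j$ is Lipschitz, so $h_j>0$ implies $P(U_j)\ge ch_j^d\ge T^{-d-1}$.

The regions $D_{k,i}$ are compact, convex and decreasing in $i$. Whether starved or not, arm $k$ is recorded in each round of batch $i$ with overall probability at least $P(D_{k,i})/(2K)$. Thus Lemma 1(b) applies.

**Confidence bounds.** Fix $k$ and $x$. As long as $x\in D_{k,i}$, the quantity $N_{k,i}(\hat f_{k,i}-f_k)(x)$ is a sum of martingale differences, one for each round. By Lemma 1(b), the difference in a round with region $D$ is bounded by $C|Y_t|\mathbf 1\{X_t\in D\}+CP(D)$. Its conditional moment generating function at $|s|\le c$ is therefore at most $\exp(Cs^2P(D))$.

Apply Ville's maximal inequality with $s=\pm c\sqrt{\ell/N}$, for dyadic $N\in[\ell,2T]$. Except with probability $T^{-d-4}$, we get
$$|\hat f_{k,i}(x)-f_k(x)|\le C\sqrt{\ell/N_{k,i}}\qquad\text{for all }k,i\text{ with }x\in D_{k,i}.$$
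By Fubini's theorem and Markov's inequality, with probability at least $1-T^{-2}$ the points $x$ where this fails have $P$-measure at most $T^{-d-1}/2$. Apply Lemma 1(b) with $q$ the indicator of the other points of $D_{k,i}$. For large $C_1$ this gives
$$\sup_{D_{k,i}}|\hat f_{k,i}-f_k|\le e_{k,i}\qquad\text{for all }i\text{ and all arms not dropped}.$$
We work on this event. Its complement contributes $O(1)$ to the regret.

**Gaps of candidates.** By induction $B_i\le F$. Hence an arm $j$ with $h_j>0$ satisfies $U_j\subset D_{j,i}$ for all $i$ and is never dropped.

For such an arm, the function (5) is at least $f_j-2e_{j,i}$ everywhere. This is clear on $D_{j,i}$. Any other point $x$ was removed after some batch $i'<i$, and then $B_{i-1}(x)\ge B_{i'}(x)>f_j(x)$. Since $f_j-2e_{j,i}$ is affine, it lies below $B_i$.

An arm that is optimal somewhere has $h_j\ge0$, and so $h_j>0$. Therefore, if $j$ is optimal at $x$ and $x\in D_{k,i+1}$,
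$$\Delta_k(x)\le2e_{k,i}+2e_{j,i}.\tag{6}$$

**Regret in batch $i+1$.** Fix a small constant $c_0$. Call an arm *coarse* if $e_{k,i}\ge c_0h_*$, and call $x$ *clean* if it has no coarse candidate. Put
$$M_i=\sum_{k\text{ coarse}}e_{k,i}P(D_{k,i+1}).$$
At a clean point, (6) gives $\Delta_k\le4c_0h_*<h_*$ for every candidate $k$, so $h_k>0$. If a clean point has two or more candidates, each of them satisfies $|A_k|\le4c_0h_*$ there. We divide the rounds into three groups.

*Group 1: points that are not clean.* By (6), they cost at most $4M_i$ per round.

*Group 2: starved arms at clean points.* Let $k$ be starved with $h_k>0$. It fails to lead on more than half of $D_{k,i+1}$. By Lemma 1(a), for small $c_0$ the clean part of that set has probability at most $P(U_k)/4\le P(D_{k,i+1})/4$. Hence
$$P(D_{k,i+1})\le4\sum_{j\text{ coarse}}P(D_{j,i+1}).$$
These pulls of $k$ therefore cost at most $4c_0h_*P(D_{k,i+1})\le16M_i$ per round.

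*Group 3: leaders at clean points.* Put $\chi_j=\sup_{D_{j,i}}|\tilde f_{j,i}-f_j|$ and $\chi_j'=\min(2\chi_j,4c_0h_*)$. Suppose the leader has gap $\Delta>0$. Both the leader and the optimal arm have $|A_j|\le\Delta$, and one of the two has $\Delta\le\chi_j'$. By Lemma 1(a), the cost per round is at most
$$\sum_{j:h_j>0}\chi_j'\,P(|A_j|\le\chi'_j)\le C\sum_{j:h_j>0}\frac{\chi_j^2\,P(D_{j,i})}{h_*}.$$
By (4) and Lemma 1(b), $\mathbb E[\chi_j^2P(D_{j,i})]\le C/n_i$. This group thus costs at most $Cn_{i+1}/(n_ih_*)\le C/h_*$ in each of the $O(\ell)$ batches.

**Summation.** The regions decrease, so $N_{k,i+1}\le QN_{k,i}$. A coarse arm has $N_{k,i}\le C\ell/h_*^2$. Consequently
$$\sum_in_{i+1}M_i\le C\sqrt\ell\sum_k\ \sum_{i:\,N_{k,i}\le C\ell/h_*^2}\big(\sqrt{N_{k,i+1}}-\sqrt{N_{k,i}}\big)\le\frac{C\ell}{h_*}.$$
The first batch costs at most $Ct_1$, which completes the proof. ∎

## Appendix B. Proof of Theorem 2

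### B.1 Proof of Proposition 1

We have $|\theta-\theta^0|\le C\eta$ and $|h|\le C\eta$. All constants are uniform because $\mathcal K_\gamma$ is compact. We discard events of probability $O(T^{-2})$ without further comment.

**Step 1: the rivals.** Let $\chi$ be the largest sup-norm error of the rivals' estimates in the batch starting at time $t$. Bernstein's inequality gives $\chi\le C\sqrt{\ell/t}$ in every batch. For $t>t_1$, (4) gives $\mathbb E\chi^2\le C/t$.

The maximum $F_{-k}$ is always attained by a rival, and the rivals' heights are bounded below. Apply Lemma 1(a) to the problem that contains only the rivals. It shows that choosing the wrong rival costs at most $C\chi^2$ per round. The total is $O(\ell)=o(\ell)/|h|$.

The remaining regret is the *side loss*. It equals $|A_k(X_t)|$ when $k$ is pulled with $A_k<0$ or is skipped with $A_k>0$, and it is zero otherwise.

Up to an additive constant, $F_{-k}-\check f_k$ equals $g-(\check\beta_k-\beta_k)^\top(x-x_\theta)$. Lemma 2(b) therefore gives
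$$|\hat g-g|\le C\eta\,g+C\sqrt{\ell/t}.\tag{7}$$
For $t\ge\ell^{3/2}$ we have $\sqrt{\ell/t}\le\ell^{-1/60}\delta$. Hence $\{g\le\delta/2\}\subset\Pi\subset\{g\le2\delta\}$, and every residual is within $3\delta$ of $h+\xi_t$.

A full search batch yields at least $ct\delta^d=c\lambda/\delta^2$ residuals, except with probability $e^{-c\lambda}$. It follows that
$$\mathbb P(|H-h|>4\delta\mid\text{past})\le Ce^{-c\lambda}.\tag{8}$$
A search round has expected side loss at most $C(\delta+|h|)^{d+1}$. Summing over batches and using Young's inequality, searching until time $t$ costs at most
$$C\big(\lambda^{\frac{d+1}{d+2}}t^{\frac1{d+2}}+t|h|^{d+1}\big)\le C\big(\lambda+t|h|^{d+2}\big)/|h|.\tag{9}$$
For the safe search, (8) and (9) hold with $\ell^{6/5}$ in place of $\lambda$.

**Step 2: exploitation.** Call $H>0$ *valid* if $|H-h|\le2\varepsilon H$. Suppose that exploitation starts at time $t_s$ with a valid $H$ and is never interrupted. We claim that its expected side loss is at most
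$$\frac Ch\Big(\lambda+\frac{t_sh^{d+2}}\varepsilon\Big)+\frac{1+o(1)}h\sum_{t_i\ge t_s}w_{\hat u}(\tau_i)\Big(\frac{t_{i+1}}{t_i}-1\Big),\qquad\text{where }H=T^{-\hat u}.\tag{10}$$

By (7) and $\delta\le\varepsilon^3H$,
$$\{g\le(1-7\varepsilon)h\}\subset\mathcal C\subset U\subset\mathcal C\cup\text{band}\subset\{g\le(1+7\varepsilon)h\}.$$
The first term of (10) covers the pulls on $O_k$ and the batches that start before $t_s/\varepsilon$.

Consider a later batch, starting at time $t$, and put $e=\tilde f-f_k$. Since $t_s\ge\lambda/H$, the estimator uses a window of $(1-o(1))t$ rounds.

- If $t\ge H^{-(d+3)}$, then (4) and Lemma 2(c) give $\mathbb Ee(x)^2\le(1+o(1))\,z(x)^\top\Sigma_U^{-1}z(x)/t$.
- If $t<H^{-(d+3)}$, the bias on $U$ given the pilot is at most $Ch\|\bar f-f_k\|_\infty$, and $\mathbb E\|\bar f-f_k\|_\infty^2\le Ch/\lambda$. Since $tP(U)\le Ch^{-3}$, for $x\in U$ we get
$$\mathbb Ee(x)^2\le\frac{1+o(1)}{tP(U)}+\frac{Ch^3}\lambda=\frac{1+o(1)}{tP(U)}.$$

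In both cases $\mathbb E\sup_Ue^2\le C/(tP(U))$, by Lemma 1(b).

Put $e_\omega=e(x_\theta+h\omega)$ and $\iota=14\varepsilon\sup_U|e|+\chi$. Then $\mathbb E\iota^2=o(1/(tP(U)))$. Mistakes occur only in the band. At a point $x_\theta+a\omega$ of the band we have $A_k=h-a$, and $\tilde f-\hat F$ is within $\iota$ of $h-a+e_\omega$. A mistake therefore requires $a$ to lie within $\iota$ of the interval between $h$ and $h+e_\omega$. The integral of $|h-a|$ over these $a$ is at most $\frac12(|e_\omega|+\iota)^2+\frac12\iota^2$.

By Lemma 2(c) and the Cauchy–Schwarz inequality, the expected side loss per round is at most
$$(1+o(1))\frac{d\cdot P(U)}{2h}\int\mathbb Ee_\omega^2\,\varpi(d\omega)+\frac{o(1)}{ht}.$$
This is at most $(1+o(1))\,d/(2ht)$ when $t<H^{-(d+3)}$, and at most $(1+o(1))\,d(d+3)/(2ht)$ otherwise. This proves (10).

**Step 3: typical runs.** Let $t_s$ be the time at which the quick search ends, or $T$ if it never does. Call the quick search *accurate* if $|H-h|\le4\delta$ in each of its full batches.

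In the first search batch $|h|\le C\eta\le C\delta$. During an accurate search, every later batch has $|h|\le C\delta/\varepsilon^3$, because the preceding batch did not stop. Thus
$$t_s|h|^{d+2}\le C\lambda\varepsilon^{-3(d+2)}=o(\varepsilon\ell).$$
By (9), an accurate search costs $o(\ell)/|h|$. If it stops before $T$, then $|H|\le\delta/\varepsilon^4$ and $|H-h|\le4\varepsilon^3|H|$. A check is then run, and it fails with probability at most $2e^{-\lambda\varepsilon^2/8}$.

If $h<0$, the check costs at most
$$n(|h|+2\delta)=\big(2\log_+(T|h|^{d+2})+o(\ell)\big)/|h|,$$
and there is no side loss after it passes.

If $h>0$, then $H$ is valid. Moreover $H\le2h$, so $w_{\hat u}\le w_u$. By (10) and Lemma 3(c), exploitation costs at most $(V+o(\ell))/h$.

**Step 4: all other runs.** It remains to bound the loss when the quick search is inaccurate, and the loss after a failed check. Let $\mathcal E$ be the union of these two events. By (8) and Step 3, $\mathbb P(\mathcal E)\le e^{-\sqrt\ell}$ for large $T$.

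Put $Z=1+t_s|h|^{d+2}$. Once $\delta\le\varepsilon^3|h|/2$, each batch ends the quick search with conditional probability at least $1-Ce^{-c\lambda}$. Each batch multiplies the time by at most $Q$. Hence $\mathbb EZ^2\le\ell^C$.

We show that each stage costs at most $\ell^CZ/|h|$. For the stages after the quick search, this is a bound on the conditional expectation at the start of the stage.

- *The quick search.* This is (9).
- *The check.* It needs at most $C\ell^2/\delta^2$ residuals, which arrive at rate at least $c\delta^d$. It therefore ends by time $\ell^Ct_s$. Each round costs at most $C(\delta/\varepsilon^4+|h|)^{d+1}$, and the pulls on $O_k$ cost at most $C\lambda/\delta$. Now use $\delta\asymp(\lambda/t_s)^{1/(d+2)}$ and argue as in (9).
- *A passed check with $H>0$.* An invalid $H$ passes with probability at most $2e^{-\ell^2\varepsilon^2/8}\le T^{-2}$. For a valid $H$, use (10).
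- *A passed check with $H<0$.* There is further loss only if $h>0$. In that case passing requires the average noise to fall below $-(1-2\varepsilon)|H|$. Since $(1+5\varepsilon)(1-2\varepsilon)^2\ge1$, this has probability at most $(T|H|^{d+2})^{-1}$. The resulting loss is at most $CTh^{d+1}$. The product is at most $Ct_sh^{d+1}$.
- *The safe search and what follows it.* It starts by time $\ell^Ct_s$. By (8), all its batches are accurate. It therefore ends by time $\ell^C\max(t_s,|h|^{-(d+2)})$, with the correct sign, and with a valid $H$ if $h>0$. Use (9) and (10).

The total is at most $\ell^C\,\mathbb E[Z\mathbf 1_{\mathcal E}]/|h|$, which is $o(1)/|h|$ by the Cauchy–Schwarz inequality. ∎

### B.2 Proof of Proposition 2

The maximizer $x_0=x_\theta$ is now fixed. Parametrize arm $k$ by $\beta=\beta_k$ and $h=f_k(x_0)-F_{-k}(x_0)$. Then
$$A_k=h-g_\beta,\qquad g_\beta(x)=F_{-k}(x)-F_{-k}(x_0)-\beta^\top(x-x_0).$$
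On the domain of integration, $h$ is the height of arm $k$.

Let $I^-$ and $I^+$ be the integrals of $R$ over $h<0$ and $h>0$. Passing to a subsequence that attains the lower limit, we may assume that $I^-+I^+\le C\ell^2$. Fix a small $\gamma>0$.

**Step 1: negative heights.** Let $h=-T^{-u}$ with $0<u<1/(d+2)$, and put $h'=\gamma|h|$. Let $R$ and $R'$ be the regrets at $(h,\beta)$ and $(h',\beta)$. Let $N$ count the pulls of arm $k$.

Let $M$ count the rounds with $g_\beta(X_t)\le h'/2$. Its mean $M_0$ is at least $cT|h|^d$, and $\mathbb P(M<M_0/2)\le4/M_0$ by Chebyshev's inequality. Under $h$, each pull of $k$ costs at least $|h|$. Under $h'$, skipping $k$ in one of these $M$ rounds costs at least $h'/2$. Therefore
$$\mathbb P_h(N\ge M_0/4)+\mathbb P_{h'}(N<M_0/4)\le\frac{C(1+R+R')}{T|h|^{d+1}}.$$

The Bretagnolle–Huber inequality states that $\mathbb P(E)+\mathbb P'(E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P,\mathbb P')}$ (Lattimore and Szepesvári, 2020, Theorem 14.2). By the chain rule, the divergence here is $(1+\gamma)^2h^2\,\mathbb E_hN/2$. Since $R\ge|h|\,\mathbb E_hN$, we obtain
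$$|h|R\ge\frac2{(1+\gamma)^2}\log\frac{cT|h|^{d+2}}{|h|(1+R+R')}.$$

Because $|dh|=\ell|h|\,du$, Markov's inequality gives $|h|(1+R+R')\le\ell^2$ outside a set of $(u,\beta)$ of measure $O(1/\ell)$. Integrating and letting $\gamma\to0$,
$$\liminf\frac{I^-}{\ell^2}\ge|\mathcal B|\int_0^{1/(d+2)}2\big(1-(d+2)u\big)\,du=\frac{|\mathcal B|}{d+2}.\tag{11}$$

**Step 2: Gaussian smoothing.** Add the times $\lceil e^{j\sqrt\ell}\rceil\le T$, $j\ge0$, to the grid. The policy is still admissible, since it can ignore the extra feedback. We have added $o(\ell)$ points, and the grid now satisfies the hypotheses of Lemma 3(b).

Let $h_0=T^{-u}$ with $0<u<1/(d+2)$, and let $\beta_0$ be an interior point of $\mathcal B$. Let $\bar R(u,\beta_0)$ be the Bayes regret of the policy when
$$h=h_0(1+\zeta_0/\ell^2),\qquad\beta=\beta_0+\zeta/\ell^2,\qquad(\zeta_0,\zeta)\sim N(0,I_{d+1}).$$
The event $|(\zeta_0,\zeta)|>\ell$ contributes $o(1)$, because $R\le CT(1+|\theta|)$. Outside that event, the map $(h_0,\beta_0)\mapsto(h,\beta)$ has Jacobian $1+o(1)$. So for every compact set $\mathcal A$ of pairs $(u,\beta_0)$,
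$$\ell\int_{\mathcal A}h_0\bar R\,du\,d\beta_0\le(1+o(1))\,I^++o(1).\tag{12}$$

**Step 3: the information available to a good policy.** Fix $(u,\beta_0)$ and suppose that $h_0\bar R\le\ell^2$. Put
$$g_0=g_{\beta_0},\qquad U=\{g_0\le h_0\},\qquad U^+=\{g_0\le(1+\ell^{-1/2})h_0\}.$$
In Steps 3 and 4 we use the regressors $z=(1,(x-x_0)/h_0)$, whose coefficients are $(h,h_0\beta)$. In these coordinates every eigenvalue of $\Sigma_U$ is of order $h_0^d$.

The learner's choices and the rewards of the other arms contribute likelihood factors that do not depend on $(h,\beta)$. Hence, after feedback at time $n$ and until the next feedback, the posterior is Gaussian with precision matrix
$$G_n=\ell^4h_0^{-2}I+\sum_{t\le n}z(X_t)z(X_t)^\top\mathbf 1\{k_t=k\}.$$

Let $\mathcal G$ be the event that the following three statements hold.

1. The pair $(h/h_0,\beta)$ and all its posterior means lie within $1/\ell$ of $(1,\beta_0)$.
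2. $\sum_t\Delta_{k_t}(X_t)\le\ell^3/h_0$.
3. For all $n\in[h_0^{-(d+2)},T]$, $\ \sum_{t\le n}z(X_t)z(X_t)^\top\mathbf 1\{X_t\in U^+\}\preceq(1+1/\ell)\,n\Sigma_{U^+}$.

Each has probability tending to one, by the inequalities of Doob, Markov and Bernstein respectively. For the third, note that $nP(U)\ge cT^{2u}$.

On $\mathcal G$, a pull of $k$ at a point $x\notin U^+$ costs at least $c\ell^{-1/2}g_0(x)$. The values of $g_0$ at all such pulls therefore sum to at most $\ell^4/h_0$. Each of these values is at least $h_0$ and at least $c|x-x_0|^2$. It follows that, for $n\ge h_0^{-(d+2)}$,
$$G_n\preceq(1+o(1))\,n\Sigma_U+G',\qquad G'_{00}\le C\ell^4h_0^{-2},\qquad\|G'\|\le C\ell^4h_0^{-3},$$
where the index $0$ refers to the intercept.

The posterior variance of $f_k(x)$ is $z^\top G_n^{-1}z$. By the Cauchy–Schwarz inequality it is at least $1/(G_n)_{00}$. So on $\mathcal G$ it is at least $(1-o(1))v_n(x)$, where
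$$v_n(x)=\begin{cases}1/(nP(U)),&T^\gamma h_0^{-(d+2)}\le n<T^\gamma h_0^{-(d+3)},\\[2pt] z(x)^\top\Sigma_U^{-1}z(x)/n,&n\ge T^\gamma h_0^{-(d+3)}.\end{cases}$$

**Step 4: the cost of one round.** Pulling $k$ costs at least $(-A_k)_+$, and any other action costs at least $(A_k)_+$. Suppose $A_k(x)$ has posterior law $N(m,s^2)$. Then every action has posterior expected cost at least $\mathbb E(s\zeta-|m|)_+$, with $\zeta$ standard normal. This quantity increases with $s$, and
$$\int_{\mathbb R}\mathbb E(s\zeta-|m|)_+\,dm=s^2/2.$$

Apply Lemma 2(c) at the posterior mean $(\bar h,\bar\beta)$. On $\mathcal G$, its optimal region lies between two $(1\pm o(1))$-dilations of $U$. Along each ray, $m=\bar h-a$. Restrict to $|a-\bar h|\le h_0/\ell$. On this range $v_n$ is constant along the ray up to a factor $1+o(1)$, and $\sqrt{v_n}\le Ch_0T^{-\gamma/2}=o(h_0/\ell)$.

Put $w_u^\gamma(\tau)=w_u(\tau-\gamma)$. On $\mathcal G$, a round whose last feedback time is $n=T^\tau\ge T^\gamma h_0^{-(d+2)}$ therefore has conditional expected regret at least
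$$(1-o(1))\frac{d\cdot P(U)}{2h_0}\int v_n(x_0+\bar h\omega)\,\varpi(d\omega)=(1-o(1))\frac{w_u^\gamma(\tau)}{h_0n}.$$
Conditional expected regrets are always nonnegative, so we may sum these bounds on $\mathcal G$. We conclude that
$$h_0\bar R\le\ell^2\quad\Longrightarrow\quad h_0\bar R\ge(1-o(1))\,\mathbb E\big[\mathbf 1_{\mathcal G}J(w_u^\gamma)\big]\ \text{ and }\ \mathbb P(\mathcal G)=1-o(1).\tag{13}$$

**Step 5: adaptive grids.** Apply Lemma 3(b) to each realized grid, with the multiplier of $(w_u,\kappa)$ and $v=w_u^\gamma$. Use (13) and let $\gamma\to0$. This gives $\liminf h_0\bar R/\ell\ge\Phi(w_u,\kappa)$ for every $(u,\beta_0)$. By (12) and Fatou's lemma,
$$\liminf\frac{I^+}{\ell^2}\ge|\mathcal B|\int_0^{1/(d+2)}\Phi(w_u,\kappa)\,du .$$

**Step 6: static grids.** Now $J$ is deterministic and linear in the weight. By (12), the part of $\mathcal A$ where $h_0\bar R>\ell^2$ has measure $O(1/\ell)$. By (13), the bound $h_0\bar R\ge(1-\gamma)J(w_u^\gamma)$ then holds on all of $\mathcal A$ except a set of measure $o(1)$.

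Take $\mathcal A$ large enough. The integral of $w_u^\gamma(\tau)$ over the set where the bound holds is then at least $|\mathcal B|\,v(\tau)$ for all $\tau$, where $v(\tau)=2b_d(\tau-2\gamma)_+$. Hence
$$I^+\ge(1-\gamma-o(1))\,|\mathcal B|\,\ell\,J(v)-o(1).$$
Apply Lemma 3(b) with the multiplier of $(W,\kappa)$ and let $\gamma\to0$. This gives $\liminf I^+/\ell^2\ge|\mathcal B|\,\Phi(W,\kappa)$.

In both cases, adding (11) proves the proposition. ∎

### B.3 Bounding the Bayes Regret

Let $\Gamma$ be $\Gamma_{\rm st}$ or $\Gamma_{\rm ad}$, according to the kind of grid.

**Lower bound.** For almost every $\theta'$, the birth $(a_k(\theta'),\theta')$ is regular and is a continuity point of $\pi$. Fix $\gamma>0$. By Vitali's covering theorem, there are finitely many disjoint cubes $\mathcal Q_m$ in $\theta'$-space, numbers $\pi_m$ and an $a_0>0$ with the following properties.

- Each set $\{\theta'\in\mathcal Q_m,\ |h_k|\le a_0\}$ lies in a neighborhood as in Lemma 2(b).
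- On that set, $\pi\ge\pi_m$ and $|h_j|>a_0$ for all $j\ne k$.
- $\sum_m\pi_m|\mathcal Q_m|\ge\rho_k-\gamma$.

With a common $a_0$, these sets are disjoint across arms as well. Apply Proposition 2 to each of them, and use Fatou's lemma in the parameters of the other arms. This gives $\liminf\mathrm{BR}/\ell^2\ge(\rho-K\gamma)\,\Gamma(\kappa)$. Now let $\gamma\to0$.

**Upper bound.** Let $\kappa<\infty$ and run Algorithm 2. By Lemma 3(c), it uses at most $(\kappa'+2/\log Q+o(1))\ell\le L$ batches. The first batch and the event $|\check\theta-\theta|>C_0\eta$ together cost $O(\ell^{3/2})$.

*The algorithm does not switch.* If $h_*<\eta$, there is a birth within $\eta$ of $\theta$, and this birth cannot lie in $\mathcal K_\gamma$. So either $h_*\ge\eta$, or $\theta$ belongs to
$$\mathcal Z_\gamma=\{|\theta|\le b:\operatorname{dist}(\theta,\mathcal Z)\le2\gamma\}.$$
By Theorem 1, the regret incurred without switching is at most $Ct_1+C\sum_k\min(T,\ell/|h_k|)$. Integrate the $k$th term along $\alpha_k$. The parameters with $h_*\ge\eta$ contribute $O(\ell\log\ell)$. The set $\mathcal Z_\gamma$ contributes at most
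$$C\ell^2\sum_k|\mathrm{proj}_k\mathcal Z_\gamma|,$$
where $\mathrm{proj}_k$ deletes the coordinate $\alpha_k$ and $C$ does not depend on $\gamma$. By compactness and Lemma 2(a), the sum tends to zero as $\gamma\to0$.

*The algorithm switches at arm $k$.* Then $|h_k|\le C\eta$. By dominated convergence, the prior density of $h_k$ is $\rho_k+o(1)$ on this range. Heights with $|h_k|<1/T$ contribute $O(1)$. For the others we integrate Proposition 1, using $|dh|/|h|=\ell\,du$ and, in the static case, $\int w_u\,du=W$. The result is at most
$$\big[(1+1/Q)\,\rho_k\,\Gamma(\kappa')+o(1)\big]\ell^2 .$$

Sum over $k$. Let $T\to\infty$, then $\gamma\to0$, then $Q\to\infty$. The function $\Gamma$ is continuous by Lemma 3(a) and dominated convergence, so $\limsup\mathrm{BR}/\ell^2\le\rho\,\Gamma(\kappa)$. If $\kappa=\infty$, every finite budget is eventually available, and we let that budget tend to infinity. ∎

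## Appendix C. Proofs of the Supporting Lemmas

**Proof of Lemma 1.** (a) Dilate $D\cap\{A\ge0\}$ about a maximizer of $A$. By concavity, the dilation by $1+e/h$ contains $D\cap\{A\ge-e\}$. The dilation by $1-2e/h$ is contained in $\{A>e\}$. Compare volumes, and use that $p$ is bounded above and below.

(b) Apply (a) to $\varphi$ or to $-\varphi$. For a small constant $c$, the part of $D$ where $|\varphi|\le c\sup_D|\varphi|$ has probability at most $P(D)/(4K)$. Hence $\mathbb E[q\varphi^2]\ge c^2\sup_D\varphi^2\cdot P(D)/(4K)$. The last claim follows from $z(x)^\top\Sigma_q^{-1}z(x)=\sup_\varphi\varphi(x)^2/\mathbb E[q\varphi^2]$ and the Cauchy–Schwarz inequality. ∎

**Proof of Lemma 2.** (a) Fix the slopes and a face of $\mathcal X$ of dimension $m$. The intercepts for which $m+2$ given arms tie at some point of this face form a subset of $\mathbb R^{m+2}$ of dimension at most $m+1$. So for almost every $\theta'$, every vertex of the feasible set of (1) has exactly $d+1$ active constraints, and these are linearly independent.

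A zero multiplier at an optimal vertex puts $(-\beta_k,1)$ in the span of $d$ constraint normals. Given the other arms, this confines $\beta_k$ to a null set.

Outside these null sets, $h_k=0$ implies that $f_k<F_{-k}$ except at one point. Let $h_j'$ be the height of arm $j$ after deleting arm $k$, with $h'_j=\infty$ if $K=2$. Almost everywhere $h_j'\ne0$. If $h_j'<0$, then $h_j<0$. If $h_j'>0$, then $j$ strictly beats all arms other than $k$ on an open set, so $h_j>0$. The birth is therefore regular.

Regularity is an open condition within the closed set of births, so $\mathcal Z$ is closed. It is also semialgebraic, and it lies in finitely many graphs over semialgebraic null sets. Hence it has codimension at least two, and its projections along coordinate axes are null.

(b) The optimal basis of (1) is locally constant, and it determines $x_\theta$ from the other arms alone. The $d+1$ active slacks are affine coordinates for $(x,y)$. The objective minus its optimal value is a combination of these slacks with positive coefficients. Evaluating at $y=F_{-k}(x)$ gives the bounds on $g$. For small $a$, the corresponding sublevel set of (1) is $a$ times a fixed simplex, translated to the optimal vertex. Its projection onto the $x$-coordinates is $\{g\le a\}$.

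(c) By homogeneity, Lebesgue measure near $x_\theta$ equals $|S_\theta|\cdot d\cdot a^{d-1}\,da\,\varpi(d\omega)$ for a probability measure $\varpi$. Uniform continuity of $p$ gives the first formula. It also lets us treat $p$ as constant, at the cost of a factor $1+o(1)$.

Center the regressors at $x_\theta$, and let $\Sigma(h)$ be the Gram matrix of $\{g\le h\}$. Then $\Sigma(h)=h^d\Lambda_h\Sigma_1\Lambda_h$, where $\Lambda_h=\operatorname{diag}(1,h,\dots,h)$ and $\Sigma_1$ is uniformly positive definite. So $\det\Sigma(h)$ is proportional to $h^{d(d+3)}$. By Jacobi's formula,
$$\frac{d(d+3)}h=\operatorname{tr}\big(\Sigma(h)^{-1}\Sigma'(h)\big)=\frac{d\cdot P(U)}h\int z^\top\Sigma(h)^{-1}z\,d\varpi .$$
This is the second formula. The last claim follows from the same scaling of $\Sigma(h)$. ∎

**Proof of Lemma 3.** For $v>0$, the derivative of $[v(e^y-1)+\mu]/y$ in $y$ has the sign of $v[(y-1)e^y+1]-\mu$. So (2) gives the minimizer in the definition of $\psi(w(\tau))$. As $\mu$ increases, $\int_{w>0}1/r$ falls continuously from $\infty$ to $0$, so a suitable $\mu$ exists. The function $\psi$ is continuous and nondecreasing with $\psi(0)=0$, and
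$$v(e^y-1)\ge y\,\psi(v)-\mu\qquad\text{for all }y>0.\tag{14}$$

(a) Divide (14) by $y$ and integrate along any feasible profile. The cost is at least $\int\psi(w)-\mu\kappa$, with equality for (2). The map $\nu\mapsto\nu(e^{1/\nu}-1)$ is convex, so $\Phi$ is convex in $\kappa$ and hence continuous on $(0,\infty)$. Continuity at infinity follows from $\int w\le\Phi(w,\kappa)\le\kappa(e^{1/\kappa}-1)\int w$.

(b) Sum (14) over the batches with $y=\ell(\tau_{i+1}-\tau_i)$. The main term is a Riemann sum of the bounded monotone function $\psi(v)$.

(c) The number of points and the cost are Riemann sums with mesh $O(1/\ell)$, for functions of uniformly bounded variation. Rounding changes them by $o(\ell)$. Clipping raises $1/r$ by at most $1/\log Q$. It multiplies $(e^r-1)/r$ by at most $1+1/Q$. ∎

## Appendix D. Proofs of the Corollaries

**Proof of Corollary 2.** (i) Since $(e^r-1)/r>1$, both constants exceed their common value at $\kappa=\infty$ whenever $\kappa$ is finite. Jensen's inequality gives
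$$\Phi(w_u,\kappa)\ge\frac d2\,\kappa\big(e^{(1-(d+2)u)/\kappa}-1\big),$$
so $\Gamma_{\rm st}\ge\Gamma_{\rm ad}\to\infty$ as $\kappa\to0$. The claims follow from Theorem 2 and monotonicity in $L$.

(ii) The profile of $(W,\kappa)$ is feasible for each $w_u$, but it spends part of its budget where $w_u=0$. Scaling it down on $\{w_u>0\}$ strictly lowers the cost. Integrating over $u$ gives the strict inequality.

A constant profile for each $u$ shows that $\Gamma_{\rm ad}(\kappa)\le C(1+\kappa^2e^{1/\kappa})$. For the static profile, $\nu=1/r$ is nondecreasing and has integral $\kappa$. Jensen's inequality and Chebyshev's integral inequality give
$$\int W\nu e^{1/\nu}\ge\kappa\exp\Big(\frac1\kappa+\int\frac\nu\kappa\log W\Big)\ge\kappa\exp\Big(\frac1\kappa+\int_0^1\log W\Big)=2b_d\,\kappa\,e^{1/\kappa-1}.$$
Since $\int W\nu\le2b_d\kappa$, we get $\Gamma_{\rm st}(\kappa)\ge2b_d\kappa(e^{1/\kappa-1}-1)$. The ratio is therefore $O(\kappa)$. ∎

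**Proof of Corollary 3.** For the lower bound, reveal $S$. The other coordinates are then independent randomization, and Theorem 2 applies with $d=s$.

For the upper bound, add one initial batch of $C(\log\bar d+\ell)=o(\ell^2)$ uniform pulls. For every arm $k$ and coordinate $i$,
$$\mathbb E\big[(X_{t,i}-\mathbb EX_{t,i})\,Y_t\,\mathbf 1\{k_t=k\}\big]=\beta_{k,i}\operatorname{Var}(X_{t,i})/K.$$
These variables are uniformly sub-Gaussian. Thresholding the absolute values of their sample means at $\beta_{\min}\operatorname{Var}(X_{t,i})/(2K)$ recovers $S$ with probability at least $1-1/T$. Run Algorithm 2 on the selected coordinates for the remaining rounds, with $L-1$ batches. ∎
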